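# Private Sampling Complexity of Deep ReQU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep networks with bounded weights and a Lipschitz activation can be learned privately, learned online and stored in finite precision at a cost polynomial in their size. For the squared ReLU (ReQU) and for gated units, the available bounds on these costs are exponential in the depth $L$. We determine when this growth is necessary. For networks of width $N$ with $W$ weights in $[-1,1]$, the sample complexity under pure differential privacy is $\Theta(2^LW\log N)$, and so are the online mistake bound and the metric entropy. Under concentrated privacy the sample complexity is $2^{L/2}$, up to factors polynomial in $W$. Under approximate privacy it is polynomial in $W$ and $L$. The lower bounds use the repeated-squaring construction of Abdeljawad and Grohs.

## 1 Introduction

Neural networks are routinely trained on sensitive data, so it is a basic question how many samples are needed to learn them under differential privacy. Without privacy, a network with a piecewise polynomial activation, $W$ weights and $L$ layers can be learned from a number of samples polynomial in $W$ and $L$ [3, 4].

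For ReLU networks with bounded weights, privacy changes little. Their metric entropy in the uniform norm is polynomial, and is known up to constants [22]. A cover of that size yields a private learner [17], an online learner [11, 19] and a short encoding.

This argument breaks down for the ReQU activation $\max(0,x)^2$ and for gated units, both of which are used in language models [23, 24]. Their Lipschitz constants can be doubly exponential in the depth [1], so the resulting upper bounds are exponential in $L$. The lower bounds inherited from non-private learning are polynomial. To our knowledge this gap has been open for each of the standard notions of privacy.

The general theory does not close it. Generic learners for approximate privacy pay for the Littlestone dimension or its real-valued analogue [14, 15], which we show to be exponential here. The learners for halfspaces avoid that cost, but rely on convexity [7, 16, 21]. The private optimizer for piecewise Lipschitz functions in [2] needs a dispersion assumption on the data.

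We consider ReQU networks on $[0,1]^d$ of width $N$ and depth $L$, with weights in $[-B,B]$ and output clipped to $[0,1]$. Let $m^{\rm pure}$, $m^{\rm conc}$ and $m^{\rm appr}$ be the optimal sample sizes under pure, concentrated and approximate privacy. Let $\mathrm{mist}$ be the optimal online mistake bound, and $\mathrm{bits}$ the metric entropy in the uniform norm. Precise definitions are in Section 2. The following is a special case of Theorems 4.2, 4.5 and 5.1.

**Theorem 1.1.** *Let $N\ge56$, $L\ge12$, $d\le N$ and $B=1$. Take accuracy $1/8$ and privacy parameters $\varepsilon=\kappa=1$, $0<\delta<1$. Then, with absolute constants,*

$$m^{\rm pure}\asymp\mathrm{mist}\asymp\mathrm{bits}\asymp 2^L\,W\ln N,$$

$$c\,2^{L/2}\,W^{1/2}\le m^{\rm conc}\le C\,2^{L/2}\,W^{3},$$

$$m^{\rm appr}\le C\,W^{5/2}L^2\ln^2(W/\delta).$$

The lower bounds allow arbitrary improper learners. The first line also says that every uniformly accurate encoding needs order $2^L\ln N$ bits *per weight*. The second applies to full-batch gradient descent with clipped gradients and Gaussian noise, whenever it is run with a fixed concentrated privacy budget.

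The lower bounds start from an idea of Abdeljawad and Grohs [1]. To study uniform recovery from point samples, they reserve a channel that ignores the input and squares a constant in every layer. At the end, this constant multiplies a tiny bump function. We use the same channel to amplify a piecewise polynomial whose roots are the weights themselves. A constant fraction of all weights then act as independent thresholds, each with order $2^L\ln(NB)$ observable bits.

The three privacy notions are known to separate for thresholds [8, 9, 10, 13]. The second and third upper bounds, however, must handle the entire nonconvex class. For this we privately minimize an arbitrary function of one variable with $k$ jumps on a domain of size $2^r$. Under approximate privacy the error is logarithmic in both $k$ and $r$. Doubly exponential precision therefore has only polynomial cost.

All results concern sample size, and our learners are not computationally efficient. We do not claim that the powers of $W$ in the last two lines are optimal.

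### 1.1 Notation

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $[E]$ for the indicator of a statement $E$, and $\mathrm{KL}$ for relative entropy. Throughout, $0<\alpha\le1/8$, $0<\varepsilon,\kappa\le1$ and $0<\delta<1$.

### 1.2 Organization of the paper

Section 2 defines the networks and the learning models, and states a general hardness criterion. Section 3 constructs the networks to which this criterion is applied. The error bounds are proved in Section 4 and the hardness results in Section 5. The appendix proves the criterion.

## 2 Sampling complexity under privacy constraints

We first fix the hypothesis class and then the quantities to be estimated.

### 2.1 Networks and their realizations

**Definition 2.1.** Let $N\ge56$, $L\ge12$, $1\le d\le N$ and $B\ge1$, and put $\varrho_2(t)=\max(0,t)^2$. A network with architecture $(d,N,\dots,N,1)$ is a tuple $\theta=((A_1,b_1),\dots,(A_L,b_L))$. Its realization is $f_\theta=z_L$, where

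$$z_1=A_1x+b_1,\qquad z_{\ell+1}=A_{\ell+1}\varrho_2(z_\ell)+b_{\ell+1}.$$

Let $W$ be the number of entries of $\theta$, so that $N^2L/2\le W\le2N^2L$. On $[0,1]^d$ we set

$$h_\theta=\min\{1,\max\{0,f_\theta\}\},\qquad \mathcal H=\{h_\theta:\theta\in[-B,B]^W\}.$$

The quantity governing our results is

$$\Lambda:=2^L\,W\ln(NB).$$

### 2.2 Private and online optimal costs

A sample is an element $S=((x_j,y_j))_{j\le m}$ of $([0,1]^d\times[0,1])^m$. Two samples are *neighbours* if they differ in one entry. A quantity has *sensitivity* $\gamma$ if it changes by at most $\gamma$ between neighbours.

A randomized algorithm $\mathcal A$ is $(\varepsilon,\delta)$-*private* if

$$\mathbb P(\mathcal A(S)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(S')\in E)+\delta$$

for all neighbours $S,S'$ and all events $E$. Pure privacy is the case $\delta=0$. The algorithm is $\kappa$-*concentrated private* (zCDP) if, for all neighbours and all $a>1$, the Rényi divergence of order $a$ between the output laws is at most $\kappa a$.

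We use three standard facts.

- **(P1)** [20] Let a score on a finite set $Y$ have sensitivity $\gamma$. Sampling with probability proportional to $\exp(\varepsilon\cdot\text{score}/(2\gamma))$ is $(\varepsilon,0)$-private. With probability at least $1-\beta$, the selected score is within $2\gamma\varepsilon^{-1}\ln(|Y|/\beta)$ of the maximum.
- **(P2)** [12] For every $\delta'\in(0,1)$, an adaptive composition of $W$ algorithms that are each $(\varepsilon_0,\delta_0)$-private is $(\varepsilon_0\sqrt{2W\ln(1/\delta')}+W\varepsilon_0(e^{\varepsilon_0}-1),\,W\delta_0+\delta')$-private.
- **(P3)** [10] Concentrated privacy parameters add under adaptive composition. An $(\varepsilon,0)$-private algorithm is $\varepsilon^2/2$-concentrated private. Adding $\mathcal N(0,\varsigma^2I)$ to a vector of Euclidean sensitivity $\gamma$ is $\gamma^2/(2\varsigma^2)$-concentrated private. Under $\kappa$-concentrated privacy, samples differing in $k$ entries give output laws with $\mathrm{KL}\le\kappa k^2$.

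The risk of $g:[0,1]^d\to[0,1]$ under a distribution $\mu$ is $\mathcal R_\mu(g)=\mathbb E_\mu|g(x)-y|$. We call $\mu$ *realizable* if some $h\in\mathcal H$ has risk zero.

**Definition 2.2.** The numbers $m^{\rm pure}(\alpha)$, $m^{\rm conc}(\alpha)$ and $m^{\rm appr}(\alpha)$ are the least $m$ for which some algorithm has expected risk at most $\alpha$ from $m$ independent samples of every realizable distribution. The algorithm must be, respectively, $(\varepsilon,0)$-private, $\kappa$-concentrated private and $(\varepsilon,\delta)$-private.

The number $\mathrm{bits}(\alpha)$ is the binary logarithm of the least size of a uniform $\alpha$-cover of $\mathcal H$.

In online learning, the learner repeatedly sees a point $x$, predicts a value and then sees $h(x)$, for an unknown $h\in\mathcal H$. An error larger than $\alpha$ is a mistake. The least worst-case number of mistakes of a deterministic learner is $\mathrm{mist}(\alpha)$.

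We say that $\mathcal H$ *shatters a tree of depth $D$* if there are points $x_\sigma$, indexed by binary strings of length less than $D$, with the following property. For every $\sigma\in\{0,1\}^D$, some $h\in\mathcal H$ satisfies $h(x_{\sigma_1\dots\sigma_{t-1}})=\sigma_t$ for all $t\le D$.

The next lemma is a quantitative form of results of Littlestone [19] and of Feldman and Xiao [13], combined with the information bound of Bun and Steinke [10]. It is proved in Appendix A.

**Lemma 2.3.** *If $\mathcal H$ shatters a tree of depth $D+1$, where $D\ge128$, then*

$$\mathrm{bits}(\alpha),\ \mathrm{mist}(\alpha)\ge D,\qquad m^{\rm pure}(\alpha)\ge\frac{D}{256\,\varepsilon\alpha},\qquad m^{\rm conc}(\alpha)\ge\frac{\sqrt{D/\kappa}}{100\,\alpha}.$$

## 3 Properties of the ReQU class $\mathcal H$

It is convenient to describe networks by *programs*. A program starts with the input coordinates as its current values. Each step replaces the current values by new ones of the form $\varrho_2(u)$ or $u\cdot v$. Here $u,v$ are affine functions of the current values, with coefficients and constant terms in $[-B,B]$. Taking $v=1$ allows us to copy a value or to store an affine combination.

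**Lemma 3.1.** *Suppose that a program has $L-1$ steps and creates at most $N/4$ values in each. Then each of its final values equals $f_\theta$ for some $\theta\in[-B,B]^W$.*

*Proof.* For all real $u,v$,

$$uv=\varrho_2\big(\tfrac{u+v}2\big)+\varrho_2\big(-\tfrac{u+v}2\big)-\varrho_2\big(\tfrac{u-v}2\big)-\varrho_2\big(-\tfrac{u-v}2\big).$$

Each value is thus a signed sum of at most four neurons, which we assign to that value alone. The affine functions $u$ and $(\pm u\pm v)/2$ of the next step then have coefficients in $[-B,B]$ with respect to these neurons. The last layer forms the required signed sum. All unused weights are zero. ∎

Let $n$ be the largest power of two with $28n\le N$, so that $n\ge2$. Put $K=L-7$ and $\tau=2^{-14}n^{-8}$, and define the disjoint intervals

$$I_{ij}=\frac in+\frac j{2n^2}+\Big[0,\frac1{4n^2}\Big]\subset[0,1),\qquad 0\le i,j<n.$$

The following construction uses the squaring channel and the quadratic step function of [1, Section 3]. Addressing $n^2$ weights with two groups of $n$ neurons is a familiar device; see, for example, [18].

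**Lemma 3.2.** *Let $a\in[0,1]^d$ and write $\xi=\langle a,x\rangle$. For any numbers $w_{ij\ell}\in[0,1]$, with $0\le i,j<n$ and $1\le\ell\le K$, there is $\theta\in[-B,B]^W$ such that*

$$f_\theta(x)=(nB)^{2^{L-2}-2}\,\tau^{2K}\prod_{\ell=1}^K(\xi-w_{ij\ell})\qquad\text{whenever }\xi\in I_{ij}.\tag{3.1}$$

*Proof.* We give a program and follow its values when $\xi\in I_{ij}$. Values needed later, including $\xi$, are copied from step to step. We use

$$\psi_\eta(t)=\tfrac12\varrho_2(t)-\varrho_2(t-\eta)+\tfrac12\varrho_2(t-2\eta),$$

which equals $0$ for $t\le0$ and $\eta^2$ for $t\ge2\eta$.

*The squaring channel.* In step 1 create $n$ copies of $\varrho_2(1)=1$. In every later step replace each of them by $\varrho_2$ of $B$ times their sum. By induction, they equal $(nB)^{2^t-2}$ after step $t$.

*Steps 1 and 2.* Put $\eta=1/(4n)$. Step 1 creates the three ReQU terms of each of

$$U_k=\psi_\eta(\xi-k/n+2\eta),\qquad 0\le k\le n.$$

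Since $0\le\xi-i/n\le2\eta$, we have $U_k=\eta^2[k\le i]$. Step 2 stores $U_k-U_{k+1}=\eta^2[k=i]$ for $k<n$, together with

$$z=\eta^2\xi-\frac1n\sum_{k=1}^nU_k=\eta^2(\xi-i/n).$$

*Steps 3 and 4.* Put $\zeta=\eta^2/(8n^2)$. Then $\zeta^2=\tau$ and $z\in4\zeta j+[0,2\zeta]$. Step 3 creates the terms of

$$U'_k=\psi_\zeta(z-4\zeta k+2\zeta)=\tau[k\le j],\qquad0\le k\le n.$$

Step 4 stores $g_k=U'_k-U'_{k+1}=\tau[k=j]$. It also multiplies the earlier indicators by $\tau/\eta^2\le1$, which gives $e_k=\tau[k=i]$.

*Steps 5 to $L-2$.* For $1\le\ell\le K$, step $4+\ell$ creates

$$p_k=e_k\cdot\Big(\tau\xi-\sum_{j'}w_{kj'\ell}\,g_{j'}\Big)=\tau^2[k=i]\,(\xi-w_{ij\ell}),\qquad 0\le k<n.$$

Step 5 also creates the value $\pi=1$, and step $5+\ell$ replaces $\pi$ by $\pi\cdot\sum_kp_k$. After step $K+5=L-2$ we have $\pi=\tau^{2K}\prod_\ell(\xi-w_{ij\ell})$.

*Step $L-1$.* Multiply $\pi$ by one value of the squaring channel.

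All coefficients lie in $[-B,B]$, and no step creates more than $5n+4\le N/4$ values. Lemma 3.1 applies. ∎

Let $\lambda$ be the power of two with $1/(16Kn^2)<\lambda\le1/(8Kn^2)$.

**Lemma 3.3.** *For every integer $1\le b\le2^{L-3}\log_2(nB)$, the class $\mathcal H$ shatters a tree of depth $n^2Kb$. If $b+\log_2(1/\lambda)\le d$, its points can be chosen in $\{0,1\}^d$.*

*Proof.* Put $c_{ij\ell}=\min I_{ij}+2(\ell-1)\lambda$. The $K$ intervals $c_{ij\ell}+[0,\lambda]$ lie in $I_{ij}$ and are at distance at least $\lambda$ from each other. Given arbitrary integers $t_{ij\ell}\in\{0,\dots,2^b-1\}$, apply Lemma 3.2 with

$$w_{ij\ell}=c_{ij\ell}+\lambda2^{-b}\big(t_{ij\ell}+\tfrac12\big).$$

Consider a point with $\xi=c_{ij\ell}+\lambda2^{-b}v$, where $1\le v<2^b$ is an integer. The $\ell$-th factor in (3.1) has modulus at least $\lambda2^{-b-1}$. Every other factor has modulus at least $\lambda$.

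Write $u=\log_2(nB)\ge1$. Since $1/(\tau^2\lambda)\le2^{32}Kn^{18}\le2^{(50+K)u}$,

$$\log_2|f_\theta(x)|\ge(2^{L-2}-2)u-K(50+K)u-b-1\ge\big(2^{L-3}-3-K(50+K)\big)u\ge0.$$

The last inequality reads $512\ge278$ for $L=12$, and follows for larger $L$ by induction.

Thus $|f_\theta(x)|\ge1$, and its sign is $(-1)^{K-\ell}\operatorname{sign}(v-t_{ij\ell}-\frac12)$. Consequently $h_\theta(x)=[t_{ij\ell}<v]$ if $K-\ell$ is even, and $h_\theta(x)=[t_{ij\ell}\ge v]$ if it is odd.

Now run a binary search of length $b$ for each of the $n^2K$ integers, one after another. Every sequence of answers is produced by some choice of the integers. The queries therefore form a shattered tree.

For $a=(1,0,\dots,0)$, all queries are available in $[0,1]^d$. The queried values of $\xi$ are multiples of $\lambda2^{-b}$ in $[0,1)$. Under the additional hypothesis they are therefore attained on $\{0,1\}^d$ with $a=(2^{-1},\dots,2^{-d})$. ∎

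## 4 Error bounds for private learning

We begin with a Lipschitz estimate in the parameters, analogous to the estimate in the input in [1, Lemma 4.1]. It gives Theorem 4.2 by standard arguments. The main result of this section is Theorem 4.5.

**Lemma 4.1.** *Let $G=L(2NB)^{2^L}$. For $\theta,\theta'\in[-B,B]^W$,*

$$\|h_\theta-h_{\theta'}\|_\infty\le\frac G{2B}\,\|\theta-\theta'\|_\infty.$$

*Proof.* Put $Z_\ell=(2NB)^{2^\ell-1}$, so that $Z_{\ell+1}=2NBZ_\ell^2$. Induction gives $\|z_\ell\|_\infty\le Z_\ell$. Let $\eta=\|\theta-\theta'\|_\infty$ and $E_\ell=\|z_\ell-z_\ell'\|_\infty$. Then $E_1\le Z_1\eta$ and

$$E_{\ell+1}\le2NBZ_\ell E_\ell+(NZ_\ell^2+1)\eta.$$

Hence $E_\ell\le\ell Z_\ell\eta$. Finally, clipping is $1$-Lipschitz and $2BLZ_L\le G$. ∎

**Theorem 4.2.** *We have*

$$\mathrm{mist}(\alpha)\le\mathrm{bits}(\alpha)\le C\big(\Lambda+W\ln(1/\alpha)\big),\qquad m^{\rm pure}(\alpha)\le C\,\frac{\Lambda+W\ln(1/\alpha)}{\varepsilon\alpha}.$$

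*Proof.* Divide each parameter range into $\lceil G/\alpha\rceil$ equal intervals. Lemma 4.1 gives $\mathrm{bits}(\alpha)\le W\log_2(G/\alpha+2)$.

An online learner keeps the members of an $\alpha$-cover that have been within $\alpha$ of every label, and predicts their median. Each mistake removes at least half of them, and one always remains.

For private learning, let $\mathcal C\subset\mathcal H$ be the above grid cover at scale $\alpha/16$, and let $m\ge16\ln(4|\mathcal C|/\alpha)/(\varepsilon\alpha)$. Apply (P1) to the score $-\sum_j|g(x_j)-y_j|$. With probability at least $1-\alpha/4$, the output has average empirical loss at most $\alpha/16+\alpha/8<\alpha/4$.

By the multiplicative Chernoff bound, a fixed $g$ of risk above $\alpha/2$ has average empirical loss at most $\alpha/4$ with probability at most $e^{-m\alpha/16}\le\alpha/(4|\mathcal C|)$. The output thus has risk at most $\alpha/2$ with probability at least $1-\alpha/2$. Its expected risk is at most $\alpha$. ∎

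To improve on this, we use the geometry of the empirical loss. Put

$$F_S(\theta)=\sum_{j=1}^m|h_\theta(x_j)-y_j|,\qquad \Pi=(60\,mW2^L)^{W(L+1)}.$$

**Lemma 4.3.** *For every sample $S$ of size $m$ and every $v\in\mathbb R$, the following hold.*

1. *The vector $\big([\,|h_\theta(x_j)-y_j|>v\,]\big)_{j\le m}$ takes at most $\Pi$ values as $\theta$ varies.*
2. *The set $\{\theta\in[-B,B]^W:F_S(\theta)\le v\}$ has at most $\Pi$ connected components. This remains true if some coordinates are fixed.*

*Proof.* Consider $P$ real polynomials of degree at most $e$ in $W$ variables. By [6, Theorem 1.1], their sign conditions, with signs in $\{-,0,+\}$, have in total at most

$$\sum_{i=0}^W\binom Pi4^i\,e(2e-1)^{W-1}\le(10Pe)^W$$

connected components. For $P\le6mW$ and $e\le2^L$ this is at most $\Pi_0:=(60\,mW2^L)^W$.

We count layer by layer, as in [4]. The *pattern* of $\theta$ consists of the signs of all hidden preactivations at all $x_j$, together with the signs of $f_\theta(x_j)$, $f_\theta(x_j)-1$ and $f_\theta(x_j)-y_j$. Once the signs in the layers before $\ell$ are fixed, the entries of $z_\ell(x_j)$ are polynomials in $\theta$ of degree at most $2^\ell-1$. Hence there are at most $\Pi_0^L$ patterns.

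By induction over the layers, the parameters with a given pattern are exactly those satisfying one sign condition on at most $mN(L-1)+3m$ such polynomials. On this set each loss $|h_\theta(x_j)-y_j|$ is a polynomial of degree less than $2^L$. One more application of the sign bound proves part 1.

For part 2, add the polynomial representing $F_S-v$ and the $2W$ polynomials $\theta_i\pm B$. There are still at most $6mW$ polynomials, so each pattern contributes at most $\Pi_0$ components. Fixing coordinates only reduces the number of variables. ∎

The next lemma is the main tool. Its proof constructs a score that is positive at few points, yet always large somewhere. Dyadic scales were used for private threshold learning in [8, 9]. The truncated sampling in part 1 is a variant of the choosing mechanism of [8]. Hashing followed by decoding, as in part 2, is familiar from private heavy hitters [5]. Unlike the optimizer of [8], the lemma assumes no quasi-concavity.

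**Lemma 4.4.** *Let $r,k\ge1$. For every sample $S$, let $q_S:\{0,\dots,2^r\}\to\mathbb R$ satisfy $q_S(t)\ne q_S(t+1)$ for at most $k$ values of $t$. Suppose that each $q_S(t)$ has sensitivity $1$, and put $M=kr+2$.*

1. *There is an $(\varepsilon,\delta)$-private algorithm whose output always satisfies*
$$q_S(\hat t)\le\min q_S+\frac8\varepsilon\ln\frac{9M}\delta.$$
2. *For $0<\beta<1/3$, there is a $\kappa$-concentrated private algorithm whose output satisfies, with probability at least $1-3\beta$,*
$$q_S(\hat t)\le\min q_S+\frac C{\sqrt\kappa}\Big(\ln\frac M\beta+\sqrt{r\ln\frac{2r}\beta}\Big).$$

*Proof.* Fix $\Delta>0$, and write $q=q_S$ and $q_*=\min q$. If $0<t<2^r$ is an odd multiple of $2^j$, put

$$J_t=\{t-2^j,\dots,t+2^j\},\qquad \operatorname{osc}(t)=\max_{J_t}q-\min_{J_t}q.$$

Set $\operatorname{osc}(0)=\operatorname{osc}(2^r)=\infty$, and define

$$s(t)=\min\{\operatorname{osc}(t),\ q_*+2\Delta-q(t)\}.$$

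This score has sensitivity $2$, and $s(t)>0$ implies $q(t)<q_*+2\Delta$. We claim that, for every sample,

$$\#\{t:s(t)>0\}\le M\qquad\text{and}\qquad\max_ts(t)\ge\Delta.\tag{4.1}$$

An interior point has positive score only if $J_t$ contains a pair $\{u,u+1\}$ at which $q$ jumps. For each of the $r$ values of $j$, such a pair belongs to exactly one $J_t$. Counting the two endpoints as well gives the first assertion.

For the second, let $J$ be a maximal interval of integers that contains a minimizer and on which $q\le q_*+\Delta$. If $J$ contains $0$ or $2^r$, that point has score at least $\Delta$. Otherwise choose $t\in J$ divisible by the largest power of two, say $2^j$. The points $t\pm2^j$ are multiples of $2^{j+1}$, so they lie outside $J$. Thus $J_t$ contains $J$ and the two points adjacent to it. At those points $q>q_*+\Delta$. Therefore $\operatorname{osc}(t)>\Delta$ and $s(t)\ge\Delta$, which proves (4.1).

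It remains to select a point of positive score privately.

**Part 1.** Take $\Delta=4\varepsilon^{-1}\ln(9M/\delta)$. Sample $t$ with probability proportional to

$$\omega(t)=e^{\varepsilon s(t)/4}\,[s(t)>0].$$

Let $Z$ be the total weight and $\gamma=\delta/9$. By (4.1), $M\le\gamma Z$ for every sample.

Use primes for a neighbouring sample. If $s'(t)>0$, then $\omega(t)\le e^{\varepsilon/2}\omega'(t)$. If $s'(t)\le0<s(t)$, then $\omega(t)\le e^{\varepsilon/2}$. Hence, for every set $E$,

$$\omega(E)\le e^{\varepsilon/2}(\omega'(E)+M).$$

Exchanging the samples gives $Z'\le e^{\varepsilon/2}(1+\gamma)Z$. Consequently

$$\frac{\omega(E)}Z\le e^\varepsilon(1+\gamma)\Big(\frac{\omega'(E)}{Z'}+\gamma\Big)\le e^\varepsilon\frac{\omega'(E)}{Z'}+3e\gamma\le e^\varepsilon\frac{\omega'(E)}{Z'}+\delta.$$

**Part 2.** Put $Q=\lceil M^2/\beta\rceil$ and

$$\Delta=\frac8{\sqrt\kappa}\max\Big\{\ln\frac Q\beta,\ \sqrt{2(r+1)\ln\frac{2(r+1)}\beta}\Big\}.$$

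Independently of the sample, draw a uniformly random map $H:\{0,\dots,2^r\}\to\{1,\dots,Q\}$. With probability at least $1-\beta$ it is injective on $\{s>0\}$. Write $s_+=\max(s,0)$, and let a maximum over the empty set be zero.

Choose a bucket $y$ by (P1), with privacy parameter $\sqrt\kappa$ and score $\max_{H(t)=y}s_+(t)$. With probability at least $1-\beta$, its score is at least $\Delta/2$.

For each of the $r+1$ binary positions $i$, compute

$$u_i=\max\{s_+(t):H(t)=y\text{ and the $i$-th digit of $t$ is }1\}.$$

Add independent Gaussian noise of variance $4(r+1)/\kappa$ to each $u_i$. Set the $i$-th digit of $\hat t$ to $1$ exactly when the result exceeds $\Delta/4$, and replace $\hat t$ by $2^r$ if it is larger.

The vector $u$ always has Euclidean sensitivity $2\sqrt{r+1}$. By (P3), each of the two stages is $\kappa/2$-concentrated private.

With probability at least $1-\beta$, all noise terms have modulus less than $\Delta/4$. On the three good events, the bucket contains exactly one point of positive score, that score is at least $\Delta/2$, and all its digits are recovered. ∎

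**Theorem 4.5.** *Let $m\ge1$, $V=WL(L+\ln(mW))$ and $r=\lceil\log_2(mG)\rceil$. There are learners with output $\hat h\in\mathcal H$ such that, for every distribution $\mu$, realizable or not,*

$$\mathbb E\,\mathcal R_\mu(\hat h)\le\min_{h\in\mathcal H}\mathcal R_\mu(h)+C\sqrt{\frac Vm}+C\,\frac{W^{3/2}}m\,\Gamma.$$

*One of them is $(\varepsilon,\delta)$-private, with*

$$\Gamma=\frac{\sqrt{\ln(2/\delta)}}\varepsilon\Big(V+\ln\ln(3B)+\ln\frac1\delta\Big).$$

*Another is $\kappa$-concentrated private, with*

$$\Gamma=\frac1{\sqrt\kappa}\Big(V+\sqrt{r\ln(mWr)}\Big).$$

*Proof.* We choose one coordinate at a time, as is done for halfspaces in [7, 16]. Let $\xi_t=-B+2Bt2^{-r}$ for $0\le t\le2^r$. Given $\hat\theta_1,\dots,\hat\theta_{i-1}$, define for $\xi\in[-B,B]$

$$\Phi_i(\xi)=\min_{\theta_{i+1},\dots,\theta_W\in[-B,B]}F_S(\hat\theta_1,\dots,\hat\theta_{i-1},\xi,\theta_{i+1},\dots,\theta_W),$$

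and put $q(t)=\lceil\Phi_i(\xi_t)\rceil$.

**Step 1: Lemma 4.4 applies.** With the earlier coordinates held fixed, each $q(t)$ has sensitivity $1$. The set $\{\Phi_i\le v\}$ is the projection of a set covered by Lemma 4.3(2). It is therefore a union of at most $\Pi$ intervals.

If $q(t)\ne q(t+1)$, then for some integer $0\le v<m$ exactly one of $\xi_t,\xi_{t+1}$ belongs to this set. Each $v$ accounts for at most $2\Pi$ such pairs. We may thus apply Lemma 4.4 with $k=2m\Pi$, and we set $\hat\theta_i=\xi_{\hat t}$.

**Step 2: Privacy.** For approximate privacy, use part 1 with

$$\varepsilon_0=\frac\varepsilon{\sqrt{8W\ln(2/\delta)}},\qquad\delta_0=\frac\delta{2W}.$$

By (P2) with $\delta'=\delta/2$, the composition is $(\varepsilon/2+2W\varepsilon_0^2,\delta)$-private, and $2W\varepsilon_0^2\le\varepsilon/2$.

For concentrated privacy, use part 2 with parameter $\kappa/W$ and $\beta=1/(3mW)$. Privacy follows from (P3). With probability at least $1-1/m$, all $W$ selections meet their error bound.

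**Step 3: Empirical loss.** Let $E$ be the error bound of Lemma 4.4 for one selection. We have $\ln\Pi\le CV$ and $\ln r\le C(L+\ln(mW)+\ln\ln(3B))$. It follows that $E\le C\sqrt W\,\Gamma$ in both cases.

By Lemma 4.1, rounding $\xi$ to the grid changes $\Phi_i$ by at most $mG2^{-r}\le1$. Hence

$$\Phi_i(\hat\theta_i)\le q(\hat t)\le\min\Phi_i+2+E.$$

Moreover $\min\Phi_1=\min F_S$, $\min\Phi_{i+1}=\Phi_i(\hat\theta_i)$ and $\Phi_W(\hat\theta_W)=F_S(\hat\theta)$. We sum over $i$ and use $F_S\le m$ on the failure event. This gives, for every sample,

$$\mathbb E\,F_S(\hat\theta)\le\min F_S+W(2+E)+1.\tag{4.2}$$

**Step 4: Risk.** Write $|h_\theta(x)-y|=\int_0^1[\,|h_\theta(x)-y|>v\,]\,dv$. For each $v$, apply symmetrization and the maximal inequality for a finite family of Rademacher sums, using Lemma 4.3(1). Integrating over $v$ gives

$$\mathbb E\sup_\theta\Big(\mathcal R_\mu(h_\theta)-\frac{F_S(\theta)}m\Big)\le2\sqrt{\frac{2\ln\Pi}m}.$$

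Also $\mathbb E\min F_S\le m\min_{\mathcal H}\mathcal R_\mu$. Together with (4.2), these prove the theorem. ∎

## 5 Hardness of private learning

We now show that Theorem 4.2 is sharp up to constants whenever $\alpha\ge(NB)^{-2^L}$. The exponential growth also occurs for Boolean data, until it reaches the input dimension.

**Theorem 5.1.** *We have*

$$\mathrm{bits}(\alpha),\ \mathrm{mist}(\alpha)\ge c\Lambda,\qquad m^{\rm pure}(\alpha)\ge\frac{c\Lambda}{\varepsilon\alpha},\qquad m^{\rm conc}(\alpha)\ge\frac c\alpha\sqrt{\frac\Lambda\kappa}.$$

*If $d\ge2\log_2(N^2L)$, the same bounds hold for inputs restricted to $\{0,1\}^d$, with $\Lambda$ replaced by $W\min\{d,\,2^L\ln(NB)\}$.*

*Proof.* Apply Lemma 3.3 with $b=\lfloor2^{L-3}\log_2(nB)\rfloor$. We have $K\ge5L/12$ and $N<56n\le n^7$. In particular, $\log_2(nB)\ge\frac17\log_2(NB)$. Therefore $D=n^2Kb-1$ satisfies $D\ge c\Lambda$ and $D\ge128$, and Lemma 2.3 gives the first assertion.

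For Boolean inputs take $b=\lfloor\min\{d/2,\,2^{L-3}\log_2(nB)\}\rfloor$. Since $1/\lambda<16Kn^2\le N^2L$, we have $b+\log_2(1/\lambda)\le d$. Also $b\ge15$, so that $D\ge299$. The proof of Lemma 2.3 uses only the points of the tree, and the second assertion follows. ∎

*Proof of Theorem 1.1.* Theorems 4.2 and 5.1 give the first line and the lower bound in the second. For $B=1$ we have $r\le C(2^L\ln N+\ln m)$. Substitute $m=\lceil C_12^{L/2}W^3\rceil$ into the concentrated bound of Theorem 4.5, and $m=\lceil C_1W^{5/2}L^2\ln^2(W/\delta)\rceil$ into the approximate bound. For a sufficiently large absolute constant $C_1$, the excess risk is at most $1/8$ in both cases. ∎

**Remark 5.2.** All results also hold for networks of gated units $\max(0,u)\cdot v$, where $u$ and $v$ are separate affine functions of the previous layer. Taking $u=v$ recovers ReQU, and the number of weights at most doubles, so the lower bounds transfer. Lemmas 4.1 and 4.3 use only three properties of a unit, and the gated unit has all three. On arguments of modulus at most $Z$ it is bounded by $Z^2$. There it is $2Z$-Lipschitz in the maximum norm. Once one sign is fixed, it is a polynomial of degree at most two.

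## Appendix A: Proof of Lemma 2.3

Functions belonging to different paths of the tree differ by $1$ at the point where the paths separate. This gives the entropy bound. An online adversary follows the tree and always reveals a label at distance at least $1/2$ from the prediction. This gives the mistake bound.

For the privacy bounds, let $x_0$ be the root, and consider the subtree of depth $D$ below the label $0$. Choose a path $\sigma\in\{0,1\}^D$ in it uniformly at random, and denote its points by $x_1,\dots,x_D$. Put $p=8\alpha\le1$. Let $\mu_\sigma$ give mass $1-p$ to $(x_0,0)$ and mass $p/D$ to each $(x_t,\sigma_t)$. This distribution is realizable.

Suppose that $\mathcal A$ achieves expected risk at most $\alpha$ from $m$ samples. Let $S\sim\mu_\sigma^m$, and let $S_0$ consist of $m$ copies of $(x_0,0)$. Denote by $P$ and $P_0$ the laws of $(\sigma,\mathcal A(S))$ and $(\sigma,\mathcal A(S_0))$. Consider the event

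$$E=\Big\{(\sigma,g):\frac1D\sum_{t=1}^D|g(x_t)-\sigma_t|\le\frac14\Big\}.$$

Under $P$ the average has expectation at most $\alpha/p=1/8$. Markov's inequality gives $P(E)\ge1/2$.

Under $P_0$ the function $g$ is independent of $\sigma$. Given $g$ and $\sigma_1,\dots,\sigma_{t-1}$, the $t$-th summand lies in $[0,1]$ and has mean $1/2$. The Azuma–Hoeffding inequality gives $P_0(E)\le e^{-D/8}$.

By convexity of relative entropy and data processing,

$$\mathbb E_S\,\mathrm{KL}\big(\mathcal A(S)\,\|\,\mathcal A(S_0)\big)\ge\mathrm{KL}(P\|P_0)\ge P(E)\ln\frac1{P_0(E)}-\ln2\ge\frac D{32}.$$

The number of entries in which $S$ and $S_0$ differ is at most a binomial variable $k$ with parameters $m$ and $p$.

Under pure privacy, the left side is at most $\varepsilon\,\mathbb Ek=8\varepsilon\alpha m$. This gives the bound on $m^{\rm pure}$.

Under concentrated privacy, (P3) bounds it by $\kappa\,\mathbb Ek^2\le\kappa(mp+1)^2$. Since $D/(32\kappa)\ge4$, we obtain $mp\ge\frac12\sqrt{D/(32\kappa)}$. This gives the bound on $m^{\rm conc}$. ∎

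## References

[1] A. Abdeljawad, P. Grohs. Sampling complexity of deep approximation spaces. arXiv:2312.13379, 2023.

[2] M.-F. Balcan, T. Dick, E. Vitercik. Dispersion for data-driven algorithm design, online learning, and private optimization. FOCS, 2018.

[3] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR 20, 2019.

[4] P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. Neural Computation 10, 1998.

[5] R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. STOC, 2015.

[6] S. Basu, R. Pollack, M.-F. Roy. On the Betti numbers of sign conditions. Proc. Amer. Math. Soc. 133, 2005.

[7] A. Beimel, S. Moran, K. Nissim, U. Stemmer. Private center points and learning of halfspaces. COLT, 2019.

[8] A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. Theory of Computing 12, 2016.

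[9] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS, 2015.

[10] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

[11] I. Doron-Arad, I. Mehalel, E. Mossel. Online realizable regression and applications for ReLU networks. arXiv:2602.19172, 2026.

[12] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS, 2010.

[13] V. Feldman, D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. SIAM J. Comput. 44, 2015.

[14] B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. STOC, 2021.

[15] N. Golowich. Differentially private nonparametric regression under a growth condition. COLT, 2021.

[16] H. Kaplan, Y. Mansour, U. Stemmer, E. Tsfadia. Private learning of halfspaces: simplifying the construction and reducing the sample complexity. NeurIPS, 2020.

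[17] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput. 40, 2011.

[18] M. Kohler, S. Langer. On the rate of convergence of fully connected deep neural network regression estimates. Ann. Statist. 49, 2021.

[19] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning 2, 1988.

[20] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[21] K. Nissim, E. Tsfadia, C. Yan. Differentially private quasi-concave optimization: bypassing the lower bound and application to geometric problems. Preprint, 2025.

[22] W. Ou, H. Bölcskei. Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378, 2024.

[23] N. Shazeer. GLU variants improve Transformer. arXiv:2002.05202, 2020.

[24] D. So, W. Mańke, H. Liu, Z. Dai, N. Shazeer, Q. Le. Primer: searching for efficient Transformers for language modeling. NeurIPS, 2021.
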